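# How inevitable are adversarial examples? Sharp bounds on the unit cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shafahi, Huang, Studer, Feizi and Goldstein used an isoperimetric inequality to limit the $\ell_p$ robustness of every classifier on $[0,1]^n$. We find the sharp form of their theorem. For $0\le p\le2$ we prove a Gaussian bound with an explicit optimal constant, valid for all dimensions and class volumes. Its only loss is an absolute constant subtracted from $\epsilon^p$, the cost of rewriting a bounded number of pixels. For $p<2$ this gives the exact high-dimensional limit of the best robust accuracy. For $p=2$ it gives the best dimension-free bound up to a constant factor, where earlier bounds lose a factor exponential in $\epsilon$. We also compute the optimal exponent for $2<p<\infty$.

## 1 Introduction

A class that is spread over much of the image cube cannot be protected from small perturbations. Shafahi et al. (2018, Theorem 2) made this quantitative. Suppose class $c$ has density at most $U_c$, and a classifier gives the label $c$ to a fraction $f_c$ of the cube. For $0<p\le2$, their argument shows that a sample is correctly classified and withstands all $\ell_p$ perturbations of size $\epsilon$ with probability at most
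$$U_c\,\Phi\big(\Phi^{-1}(f_c)-\sqrt{2\pi}\,n^{1/2-1/p}\epsilon\big),\tag{1}$$
where $\Phi$ is the standard normal distribution function. How close is this to what the best classifier achieves?

We show that for $1\le p\le2$ the constant $\sqrt{2\pi}\approx2.51$ can be raised to an explicit $\kappa_p\in[\pi,\sqrt{12}]$, and no further, once an absolute constant is subtracted from $\epsilon^p$. A similar statement holds for $0\le p<1$. In both ranges, classifiers that add up one score per pixel match the bound.

For example, take $p=2$, $f_c\le\frac12$ and $\epsilon\ge1$. Then (1) is at most of order $U_ce^{-\pi\epsilon^2}/\epsilon$. We show that the best bound valid in all dimensions has order exactly
$$U_c\,e^{-\pi^2\epsilon^2/2}/\epsilon,$$
as long as this is below 1.

The simplified formulas (3)–(5) of Shafahi et al. print the exponent as $2\pi$, because a factor $\frac12$ is lost in a Gaussian tail estimate. Their proof yields $\pi$. Theorem 1 below shows that $2\pi$ is impossible for $1\le p\le2$, so we compare with (1) throughout.

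### 1.1 Background: what is known about the cube

Fawzi et al. (2018) and Mahloujifar et al. (2018) also derive adversarial examples from concentration of measure. The strongest bounds for the cube come from the geometric literature.

For $p=2$, the interval has log-Sobolev constant $\pi^2$ (see Émery & Yukich, 1987). The resulting transport inequality (Otto & Villani, 2000) gives the bound $U_c\exp(-\frac12(\pi\epsilon-\sqrt{2\log2})_+^2)$ when $f_c=\frac12$. This has the right leading exponent, but is too large by a factor $e^{\Theta(\epsilon)}$.

Glaudo (2023) improved the Gaussian lower bound on the isoperimetric profile of the cube. Yu (2026a) proved that the dimension-free profile is asymptotic to $\pi$ times the Gaussian one at small volumes, and Yu (2026b) reports that equality is now known there. Integrating even the exact profile would still lose $e^{\Theta(\epsilon)}$, because near volume $\frac12$ a coordinate slab has perimeter $1<\pi/\sqrt{2\pi}$.

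For $p=1$ the extremal sets are known (Bollobás & Leader, 1991), so our limit at that value is not new. For $p=0$ the leading exponent is classical, and Harper (1999) and Bentkus (2007) give finer results. Alon et al. (1998) showed that the largest variance of a Lipschitz function governs the leading exponent in graph powers. Yu (2024) gives variational formulas for the exponent when $\epsilon^p$ is proportional to $n$. These last two results determine the logarithm of the probability to leading order. We know of no earlier bound that gives its limit for $1<p<2$, or its order of magnitude for $p=2$ and $f_c=\frac12$.

Our proof adapts several known techniques. The induction over Gaussian quantiles of slices follows Bobkov (1997) and Barthe & Maurey (2000). Its inductive step takes place on a Gaussian slab, whose perimeter problem was studied by Milman (2024). The use of a Hamilton–Jacobi flow comes from Bobkov et al. (2001). Our entropy inequality uses the extremal-function method of Rothaus (1980), and remainders like ours are known for $p=2$ (Dolbeault et al., 2014).

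### 1.2 Notation

Let $\varphi=\Phi'$ and $\operatorname{osc}h=\sup h-\inf h$. Unmarked integrals are over $[0,1]$. Put
$$\Delta(x,y)=\sum_i|x_i-y_i|^p,\qquad \Delta(\mathcal A,\mathcal B)=\inf_{x\in\mathcal A,\,y\in\mathcal B}\Delta(x,y).$$
For $p=0$, $\Delta$ counts the pixels that differ, and $\epsilon^p$ is to be read as $\epsilon$.

For $0\le p\le2$, let $\bar p=\max(p,1)$ and
$$\kappa=\kappa_p=\begin{cases}2\sqrt{2p+1},&0\le p\le1,\\[1mm] \frac2p\,B\big(\frac1p,\frac12\big)\big(\frac p{p+2}\big)^{1/2}\big(\frac{p+2}2\big)^{1/p},&1\le p\le2,\end{cases}\qquad\sigma_n=\frac{n^{1/\bar p-1/2}}{\kappa_p},$$
where $B$ is the beta function. Thus $\kappa_0=2$, $\kappa_1=\sqrt{12}$, $\kappa_{3/2}\approx3.28$ and $\kappa_2=\pi$. For $p>1$ we write $q=p/(p-1)$.

For $1\le p\le 2$, $\kappa_p$ is the best constant in the inequality of Schmidt (1940):
$$\kappa_p\|u\|_{L^p[0,1]}\le\|u'\|_{L^2[0,1]}\quad\text{whenever }u(0)=u(1)=0.\tag2$$
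Equality holds for a function $u_*\ge0$ with $-u_*''$ a positive multiple of $u_*^{p-1}$. Since $L^p$ norms increase with $p$, we have $2\le\kappa_p\le\sqrt{12}$ throughout.

## 2 Problem setup

We use the model of Shafahi et al. There are $m\ge2$ classes with densities $\rho_c$ on $[0,1]^n$, and a Borel classifier $\mathcal C:[0,1]^n\to\{1,\dots,m\}$.

**Definition 1.** The *safe set* $\mathcal S_c$ consists of the points $x$ such that $\mathcal C(\hat x)=c$ for every $\hat x$ in the cube with $\|x-\hat x\|_p\le\epsilon$. Let $V_{n,p}(f,\epsilon)$ be the supremum of $\operatorname{vol}\mathcal S_c$ over classifiers that give the label $c$ to a set of volume $f$.

If $\rho_c\le U_c$, a sample is safe with probability at most $\min(1,U_c\operatorname{vol}\mathcal S_c)$. The uniform density on a set of volume $1/U_c$, nested with $\mathcal S_c$, attains this. So the best possible replacement for (1) is $\min(1,U_cV_{n,p}(f_c,\epsilon))$.

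## 3 The simple case: classifiers that add up pixel scores

We first see how far apart two sets of given volumes can be placed by thresholding sums.

**Theorem 1 (Robustness of additive classifiers).** *Fix $0\le p\le2$ and real $\alpha,\beta$ with $r=\alpha+\beta>0$. There are Borel sets $\mathcal A,\mathcal B\subset[0,1]^n$ of volumes $\Phi(-\alpha),\Phi(-\beta)$ with*
$$\Delta(\mathcal A,\mathcal B)\ge(\sigma_nr)^{\bar p}-O\big(n^{(1-\bar p)/2}\big).$$
*The implied constant depends only on $p,\alpha,\beta$.*

*Proof.* For $p\le1$, let $g(x)=\frac12\operatorname{sgn}(2x-1)|2x-1|^p$. It has mean $0$ and variance $\kappa^{-2}$, and concavity gives $|g(x)-g(y)|\le|x-y|^p$. By the Berry–Esseen theorem, there are sets of the required volumes with $\sum g(x_i)\le-\alpha\sqrt n/\kappa+O(1)$ on $\mathcal A$ and $\sum g(y_i)\ge\beta\sqrt n/\kappa-O(1)$ on $\mathcal B$. Subtracting gives the claim.

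For $p>1$, let $g=-u_*'/\|u_*'\|_2$. It has mean $0$ and variance $1$, and $|g'|^q$ is Lipschitz, being proportional to $u_*^p$. Hölder's inequality is an equality for $\int g'u_*=\|u_*'\|_2$, so $\|g'\|_q=\kappa$.

Put $t=r\kappa^{-q}n^{-1/2}$. For a large constant $L$ and $\tilde g=g+\frac tq|g'|^q+Lt^2$, we have
$$g(y)-\tilde g(x)\le\frac{|x-y|^p}{p\,t^{p-1}}.$$
When $|x-y|$ exceeds a large multiple of $t$, this holds because $g$ is Lipschitz. Otherwise, average Young's inequality $|g'(s)||x-y|\le\frac tq|g'(s)|^q+|x-y|^p/(pt^{p-1})$ over $s$ between $x$ and $y$.

The function $\tilde g$ has mean $r/(q\sqrt n)+O(1/n)$ and variance $1+O(n^{-1/2})$. So we can take $\sum\tilde g(x_i)\le(r/q-\alpha)\sqrt n+O(1)$ on $\mathcal A$ and $\sum g(y_i)\ge\beta\sqrt n-O(1)$ on $\mathcal B$. Then $\Delta(\mathcal A,\mathcal B)\ge t^{p-1}(r\sqrt n-O(1))$, and $t^{p-1}r\sqrt n=(\sigma_nr)^p$. ∎

## 4 What about arbitrary classifiers?

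No choice of sets beats this construction by more than the cost of a bounded number of pixels.

**Lemma 1 (Sharp isoperimetric inequality on the cube).** *There is an absolute constant $C$ with the following property. For all $n$, all $0\le p\le2$, and all measurable $\mathcal A,\mathcal B\subset[0,1]^n$ of positive volumes $\Phi(-\alpha),\Phi(-\beta)$,*
$$\Delta(\mathcal A,\mathcal B)\le\big(\sigma_n(\alpha+\beta)_+\big)^{\bar p}+C.$$

The proof is in Appendices A and B. It adds one pixel at a time and expands the smaller set towards the larger. The expansion can be slower than the Gaussian rate at moderate volumes, but it is faster at small volumes. Both effects are of fourth order in an oscillation that never increases along the way. When the sets are far apart, the early gain therefore pays for the later loss.

**Theorem 2 (Sharp bound on adversarial examples).** *Let $\mathcal C$ be any classifier on $[0,1]^n$, let $c$ be a class, and let $0\le p\le2$. Write*

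- *$U_c$ for the supremum of $\rho_c$,*
- *$f_c\in(0,1)$ for the volume of $\{\mathcal C=c\}$.*

*Suppose $\epsilon^p>C$, and draw $x$ from $\rho_c$. With probability at least*
$$1-U_c\,\Phi\Big(\Phi^{-1}(f_c)-\kappa_p\,n^{1/2-1/\bar p}\,(\epsilon^p-C)^{1/\bar p}\Big),\tag3$$
*either*

1. *$\mathcal C(x)\ne c$, or*
2. *some $\hat x$ in the cube has $\|x-\hat x\|_p\le\epsilon$ and $\mathcal C(\hat x)\ne c$.*

*Proof.* We may assume $\operatorname{vol}\mathcal S_c>0$. Apply Lemma 1 to $\mathcal A=\{\mathcal C\ne c\}$ and $\mathcal B=\mathcal S_c$. Here $\alpha=\Phi^{-1}(f_c)$ and $\Delta(\mathcal A,\mathcal B)\ge\epsilon^p$. Hence $-\beta\le\alpha-(\epsilon^p-C)^{1/\bar p}/\sigma_n$. The sample is safe with probability at most $U_c\Phi(-\beta)$. ∎

**Corollary 1 (Optimality).** *Fix $f\in(0,1)$ and let $\alpha=\Phi^{-1}(f)$.*

*(a) If $0\le p<2$, $t>0$ and $\epsilon_n^p=t^{\bar p}n^{1-\bar p/2}$, then*
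$$\lim_{n\to\infty}V_{n,p}(f,\epsilon_n)=\Phi(\alpha-\kappa_pt).$$

*(b) If $\epsilon^2>C$, then*
$$\Phi(\alpha-\pi\epsilon)\le\sup_nV_{n,2}(f,\epsilon)\le\Phi\big(\alpha-\pi\sqrt{\epsilon^2-C}\big).$$
*For all $\epsilon\ge1$, $\sup_nV_{n,2}(\frac12,\epsilon)$ is within absolute constant factors of $e^{-\pi^2\epsilon^2/2}/\epsilon$.*

*Proof.* The upper bounds come from the preceding proof. For the lower bounds, take $r$ in Theorem 1 slightly above $\kappa_pt$ in (a), or $\pi\epsilon$ in (b). Give the label $c$ to the complement of $\mathcal A$. Then $\mathcal B\subset\mathcal S_c$ for large $n$. The last claim uses $\Phi(-s)\asymp e^{-s^2/2}/s$ for $s\ge1$, together with $V\le1$ for bounded $\epsilon$. ∎

## 5 What about sparse attacks and small $p$?

For $p\le1$ and $f_c\le\frac12$, Theorem 2 bounds the probability of being safe by
$$U_c\,\Phi\Big(-2\sqrt{2p+1}\;\frac{\epsilon^p-C}{\sqrt n}\Big).$$
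Shafahi et al. treat small $p$ separately and obtain $2U_c\exp(-\epsilon^{2p}/n)$. Their appendix raises the leading coefficient in the exponent from $1$ to $2$. The true coefficient is $4p+2$.

For $p=0$, an attacker who may change $k>C$ pixels fails with probability at most $U_c\Phi(-2(k-C)/\sqrt n)$. A majority vote over thresholded pixels matches this in the limit.

## 6 What if $p$ is larger than 2?

Shafahi et al. reuse their $\ell_2$ bound here, but the decay is known to be $e^{-\Theta(\epsilon^p)}$ (see Bobkov & Ledoux, 2000). The best exponent is a one-dimensional transport constant (Marton, 1996; Gozlan, 2009). To complete the picture, we evaluate it in Appendix C.

Let $L(E)$ be the length of the interval $\{\xi:e^\xi-1-\xi\le E\}$, and put
$$\gamma_p=\min_{\lambda>0}\ \lambda^{1-p}\Big(\int_0^1L\big(\lambda(1-t^p)\big)\,dt\Big)^p.$$

**Theorem 3 (Optimal exponent for large $p$).** *For $2<p<\infty$, $f_c\le\frac12$ and $\epsilon>0$, the conclusion of Theorem 2 holds with probability at least*
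$$1-U_c\exp\Big(-\big(\gamma_p^{1/p}\epsilon-(\log2)^{1/p}\big)_+^p\Big).$$
*Moreover, $\log\sup_nV_{n,p}(\frac12,\epsilon)=-(\gamma_p+o(1))\epsilon^p$ as $\epsilon\to\infty$.*

## 7 Discussion: Can the bounds be tightened further?

**The additive constant.** Lemma 1 is false with $C=0$. Thresholding one pixel at $\frac12$ leaves a safe volume $\frac12-\epsilon$, which exceeds $\Phi(-\pi\epsilon)$ for small $\epsilon$. Our proof gives a computable but very large $C$, so the earlier bounds remain the ones to use for numerical estimates at small radii.

**Highly concentrated classes.** Theorem 2 holds for every $U_c$, while Theorem 1 matches it for fixed volumes. If $U_c$ is exponential in $n$, the relevant $\epsilon^p$ is proportional to $n$, and the exponents of Yu (2024) are more precise.

**Large $p$.** For $2<p<\infty$ we determine only the leading exponent. We prove nothing new about optimality at $p=\infty$.

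## 8 So... how inevitable are they?

Fix $p\le2$, a class volume and a density bound. In high dimensions, every classifier is as vulnerable as one that adds up pixel scores, once the attacker's budget grows by the cost of a bounded number of pixels.

## A An entropy inequality for one pixel

**Lemma 2.** *Let $\rho=e^g$ be a probability density on $[0,1]$. For $1<p\le2$, assume $g$ is Lipschitz and put $[g]=(\int|g'|^q\rho)^{1/q}$. For $0\le p\le1$, put $[g]=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^p$ and assume it is finite. Then, for an absolute constant $c_0\in(0,1)$,*
$$D:=\int g\rho\le\frac{[g]^2}{2\kappa^2}\Big(1-c_0\min(\operatorname{osc}g,1)^2\Big).$$

*Proof.* We have $[g]\ge\frac12\min(\operatorname{osc}g,1)$. This is clear for $p\le1$. For $p>1$ it follows from $[g]\ge\int|\rho'|\ge1-e^{-\operatorname{osc}g}$. With $J=[g]^2/\kappa^2$, it therefore suffices to prove
$$D\le\tfrac J2\big(1-\min(J,1)/288\big).\tag4$$

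**The case $p\le1$.** Monotone rearrangement preserves $D$ and does not increase the modulus of continuity. So assume $g$ is nondecreasing, keeping the original value of $[g]$ as a Hölder bound.

For $0<t<\int(\rho-1)_+$, define $x(t)<y(t)$ by $\int_0^x(1-\rho)=t=\int_y^1(\rho-1)$. Let $\ell=y-x$. The measure $d\tau=|\ell'|\,dt$ has mass at most 1.

Let $P_t$ put masses $x'/|\ell'|$ and $|y'|/|\ell'|$ on $x$ and $y$. Since $x'=1/(1-\rho(x))$ and $|y'|=1/(\rho(y)-1)$, both $P_t$ and $\rho P_t$ are probability measures. Their $L^1$ distance is $v=2/|\ell'|$.

Kullback's (1967) refinement of Pinsker's inequality bounds their relative entropy below by $v^2/2+v^4/36$. Setting $\bar v^2=\int v^2d\tau$ and integrating gives
$$-\int g\ge\bar v^2/2+\bar v^4/36.$$
By Cauchy–Schwarz and $\int\ell^{2p}d\tau\le1/(2p+1)$,
$$\int g(\rho-1)=\int\big(g(y(t))-g(x(t))\big)\,\frac v2\,d\tau\le\frac{[g]}2\int\ell^pv\,d\tau\le\sqrt J\,\bar v.$$
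Thus $D\le\sqrt J\bar v-\bar v^2/2-\bar v^4/36$. This is at most $3J/8$ if $\bar v\le\sqrt J/2$, and at most $J/2-J^2/576$ otherwise. Either bound gives (4).

**The case $p>1$.** Write $I=[g]^q$. We prove the stronger bound
$$D\le\Lambda(I):=6\log\Big(1+\frac{I^{2/q}}{12\kappa^2}\Big),\qquad\text{for which}\quad\Lambda'(I)=\frac I{q(\kappa^2I^{2/p}+I^2/12)}.$$
Suppose it fails. Then, for some $\lambda>1$, the functional $D-\lambda\Lambda(I)$ has positive supremum over densities $\rho=|G|^q$ with $G\in W^{1,q}$, where $I=q^q\int|G'|^q$.

Since $\sup\rho\le1+\int|\rho'|\le1+I^{1/q}$, we have $D\le\log(1+I^{1/q})$. Maximizing sequences are therefore bounded in $W^{1,q}$. Uniform convergence of a subsequence and lower semicontinuity of $I$ give a nonconstant maximizer $G\ge0$.

Put $\theta=\lambda\Lambda'(I)$ and $P=|G'|^{q-2}G'$. For a multiplier $\mu$, the Euler–Lagrange equation is
$$-\theta q^qP'=G^{q-1}(\log\rho-\mu),\qquad P(0)=P(1)=0.$$
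So $P$ and $G$ are $C^1$, and $\theta q^q|P|^p/p+\rho(\log\rho-1-\mu)/q$ is constant.

If $G$ vanished at a point, $G'$ would vanish there too, and this constant would be zero. Then $|(\log G)'|^q=O(1+|\log G|)$ wherever $G>0$, which prevents $\log G$ from reaching $-\infty$. Hence $G>0$.

Now let $g=\log\rho$ and $\xi=|g'|^{q-2}g'$. Then $\xi$ is $C^1$, vanishes at both ends, and satisfies $\xi g'=|\xi|^p$. The equation becomes
$$g-\mu=-\theta q\big(\xi'+|\xi|^p/p\big).$$
Let $Q=\int|\xi|^{2p}\rho\ge I^2$. Integration by parts gives $\int|\xi|^p\xi'\rho=-Q/(p+1)$. Multiply the equation by $-(\rho\xi)'=-\rho(\xi'+|\xi|^p)$ and integrate. The terms in $Q$ cancel, leaving
$$I=\theta q\int\xi'^2\rho.\tag5$$

Changing variables in (2) gives $\kappa^2(\int|u|^pk)^{2/p}\le\int u'^2/k$ for every positive continuous probability density $k$. Take
$$s=\tfrac2{p+2},\qquad u=\xi\rho^s,\qquad k=\rho^{2s-1}\Big/\int\rho^{2s-1}.$$
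Since $0\le2s-1\le1$, Jensen's inequality gives $\int\rho^{2s-1}\le1$. Therefore
$$\kappa^2I^{2/p}\le\int(\xi'+s|\xi|^p)^2\rho=\int\xi'^2\rho-\frac{4Q}{(p+1)(p+2)^2}\le\int\xi'^2\rho-\frac{I^2}{12}.$$
With (5), this yields $I\ge\lambda I$, a contradiction. ∎

## B Proof of Lemma 1

### B.1 The speed of expansion

Fix $N\ge1$. For a bounded Borel function $h$ on $[0,1]$, define
$$\omega=\operatorname{osc}h,\qquad\Phi(z)=\int\Phi(h),\qquad w=\varphi(h)/\varphi(z).$$
Call $h$ *$\eta$-flat* if $\omega^2\le\eta$ and the following holds.

- For $p>1$: $h$ is Lipschitz and $X:=|\sigma_Nh'|^q\le\eta$. In this case set $S=\frac{\sigma_{N+1}}{\sigma_N}\int w(1+X)^{1/q}$.
- For $p\le1$: $|h(x)-h(y)|\le|x-y|^p/\sigma_N$. In this case set $S=\frac{\sigma_{N+1}}{\sigma_N}\int w$.

**Lemma 3.** *There are positive absolute constants $\eta,c_1\le1$ and $C_1,z_0,T_0$ such that every $\eta$-flat $h$ satisfies:*

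*(a) $S\ge1-C_1\omega^4\ge\frac34$.*

*(b) If $|z|\ge z_0$, then $S\ge1$. If also $|z|\omega\le1$, then $S\ge1+c_1\omega^4$.*

*(c) If $N^{1-\bar p/2}\ge T_0$, then $S\ge1-C_1N^{-7/4}$.*

*Proof.* The case $\omega=0$ is trivial. Assume $\omega>0$ and $\eta\le\frac18$. Put
$$u=h-z,\quad Z=\int e^{-zu},\quad d\nu=Z^{-1}e^{-zu}dx,\quad\bar w=\int w,\quad\theta=\min(|z|\omega,1).$$
Since $w=e^{-zu-u^2/2}$ and $|u|\le\omega$, we have $\bar w\le Z\le e^{\omega^2/2}\bar w$. Concavity of $\varphi\circ\Phi^{-1}$ gives $b:=\bar w^{-2}-1\ge0$.

*Step 1: bounding $b$ by an entropy.* Let
$$\mathcal E(u)=\inf_{t\in\mathbb R}\int_0^1\!\!\int_t^{u(x)}(s-t)e^{-zs}\,ds\,dx.$$
The inner integral is nonnegative. For $z\ne0$, evaluating it shows that $\mathcal E(u)=ZD/z^2$, where $D$ is the entropy of $\nu$ as in Lemma 2. That lemma gives
$$\frac{2\mathcal E(u)}Z\le\frac{[u]^2}{\kappa^2}(1-c_0\theta^2).\tag6$$
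Here $[u]$ is $\|u'\|_{L^q(\nu)}$ for $p>1$ and the Hölder constant for $p\le1$. By continuity, (6) also holds at $z=0$. It applies to any $u$ of oscillation $\omega$, with its own $Z$ and $\nu$. The case $p=0$ gives $2\mathcal E(u)/Z\le\omega^2/4$.

Write $\chi(s)=e^{-zs-s^2/2}$. The definition of $z$ says that $\int_0^1\int_0^u\chi=0$. Also $1-w=\int_0^u(z+s)\chi(s)\,ds$. So for every $t$,
$$1-\bar w=\int_0^1\!\!\int_0^u(s-t)\chi\le\int_0^1\!\!\int_t^u(s-t)\chi\le\int_0^1\!\!\int_t^u(s-t)e^{-zs}.$$
Thus $1/\bar w\le1+e^{\omega^2/2}\mathcal E(u)/Z$, and
$$b\le(1+\omega^2)\frac{2\mathcal E(u)}Z\le\omega^2.\tag7$$

*Step 2: bounding $S$ in terms of $b$.* For $p\le1$, set $a=N^{-1/2}$. For $p>1$, define $Y\le\eta$ and $a$ by
$$(1+Y)^{1/q}=\bar w^{-1}\int w(1+X)^{1/q},\qquad Y=(\kappa\sigma_Na)^q=N^{q/2-1}a^q.$$
If $Y\ge4q\omega^2$, then $S^2\ge(1+Y/q)/(1+\omega^2)\ge1+\omega^2$, and all three claims hold. So for $p>1$ we assume $Y<4q\omega^2$.

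For every $p$,
$$S^2\ge\frac{1+a^2}{1+b}.\tag8$$
For $p\le1$ this is an identity. For $p>1$ it is the power mean inequality for the vector $(N^{-1/2},\dots,N^{-1/2},a)\in\mathbb R^{N+1}$.

For $p>1$, the bounds $1+X(1-X)/q\le(1+X)^{1/q}$ and $(1+Y)^{1/q}\le1+Y/q$ give
$$Y_\nu:=\int X(1-X)\,d\nu\le e^{\omega^2/2}Y.\tag9$$
If $|z|\omega\le1$, then $\nu$ has density at least $1/e$, so (9) gives $(\kappa a)^q\ge\frac14\int|h'|^q\ge\omega^q/4$. For $p\le1$ we have $\kappa a\ge\omega$ directly. In both cases,
$$a\ge\omega/7\quad\text{if }|z|\omega\le1.\tag{10}$$

*Step 3: comparing $b$ with $a^2$.* We claim that, for an absolute constant $C'$ and all sufficiently small $\eta$,
$$b\le a^2\big(1+C'\omega^2-c_0\theta^2/2\big).\tag{11}$$
For $p\le1$ this follows from (6), (7) and $[u]\le\kappa a$. For $p>1$ and $\theta=1$ it follows in the same way, since (9) gives $[u]^2\le\kappa^2a^2e^{\eta/2}/(1-\eta)$.

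It remains to treat $p>1$ and $|z|\omega<1$. We stretch the interval where $u$ is steep. Set
$$X_0=16Y_\nu,\qquad k=\max\big(1,(X/X_0)^{1/q}\big),\qquad\zeta=\int(k-1)\,d\nu,\qquad\ell=\int k\le1+3\zeta.$$
Let $\tilde u$ be $u$ expressed in the variable $y\in[0,1]$ with $dy=k\,dx/\ell$. It has oscillation $\omega$, and $\mathcal E(u)\le\ell\,\mathcal E(\tilde u)$ because $k\ge1$. Applying (6) to $\tilde u$ gives
$$\frac{2\mathcal E(u)}Z\le\frac{\ell^2(1+\zeta)^{1-2/q}}{(\kappa\sigma_N)^2}\Big(\int Xk^{1-q}d\nu\Big)^{2/q}(1-c_0\theta^2).\tag{12}$$

With $X_1=\min(X_0,\eta)$, we have pointwise
$$X(1-X)\ge(1-X_1)Xk^{1-q}+\tfrac q4X_0(k-1).$$
This is clear where $k=1$. Elsewhere $X=X_0k^q\le\frac18$, so $X(1-X)\ge X_0(1-X_0)+\frac34qX_0(k-1)$, and $q\ge2$ gives the claim.

Integrating, we obtain
$$\int Xk^{1-q}d\nu\le\frac{Y_\nu(1-4q\zeta)}{1-X_1}\le Y_\nu\,e^{-4q\zeta+32Y_\nu}.$$
Since $\ell^2(1+\zeta)\le e^{8\zeta}$, the factors involving $\zeta$ in (12) have product at most 1. By (9) and $Y<4q\omega^2$, the right side of (12) is at most $a^2e^{O(\omega^2)}(1-c_0\theta^2)$, with an absolute implied constant. Together with (7), this proves (11).

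*Step 4: conclusions.* By (7) and (11), $a^2\ge b-C'\omega^4$. With (8), this gives (a) for small $\eta$.

Choose $z_0$ with $c_0z_0^2/2\ge C'+1$, and require $\eta\le z_0^{-2}$. If $|z|\ge z_0$, then $\theta\ge z_0\omega$, so $a^2-b\ge a^2\omega^2$. Now (8) and (10) give (b).

For (c), part (b) lets us assume $|z|\omega\le1$. By (a) and (10), after enlarging $C_1$ and shrinking $\eta$, it suffices to show $a^2\le N^{-7/8}$. This is clear for $p\le1$. If it failed for $p>1$, we would have
$$196q>Y/a^2=(Na^2)^{q/2-1}\ge\big(N^{1-p/2}\big)^{q/16}\ge T_0^{q/16}.$$
This is false for every $q\ge2$ when $T_0=20^{16}$. ∎

### B.2 Induction on the dimension

Choose $r_0\ge1$ with $(r_0/4-z_0)c_1/2\ge3z_0C_1$. Then choose an integer $K$ that is large in terms of $r_0$ and the constants of Lemma 3. We prove Lemma 1 with $C$ replaced by the bounded sequence
$$K_n=K+4C_1r_0^2\sum_{1\le j<n}j^{-5/4}.$$
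We may take the sets to be Borel. For $n\le K$ the claim holds because $\Delta\le n$.

Let $n=N+1>K$ and $r=\alpha+\beta$. Assume the claim in dimension $N$, and suppose that
$$\Delta(\mathcal A,\mathcal B)>(\sigma_nr_+)^{\bar p}+K_n.\tag{13}$$
The sets are then disjoint, so $\alpha,\beta$ are finite and $r\ge0$. By symmetry, assume $\alpha\ge\beta$. Define $d>0$ by $d^{\bar p}=\Delta(\mathcal A,\mathcal B)-K_N$.

For $p>1$ we use the Gaussian comparison behind (1) (Shafahi et al., Lemma 3, equation (2)). It says that the $\epsilon$-neighborhood of $\mathcal A$ in $\ell_p$ has volume at least $\Phi(-\alpha+\sqrt{2\pi}\,n^{1/2-1/p}\epsilon)$. As $\kappa^2\le12<4\pi$, this implies $\Delta(\mathcal A,\mathcal B)\le2(\sigma_nr)^p$. Combined with (13), it gives $d^p>(\sigma_nr)^p>K$.

*Slicing.* Let the slices $\mathcal A_x,\mathcal B_y$ along the first coordinate have volumes $\Phi(-\alpha(x)),\Phi(-\beta(y))$. Two slices of positive volume satisfy $\Delta(\mathcal A_x,\mathcal B_y)\ge\Delta(\mathcal A,\mathcal B)-|x-y|^p>0$. They are disjoint, so $\alpha(x)+\beta(y)\ge0$. The inductive hypothesis then gives
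$$\alpha(x)+\beta(y)\ge\Gamma(x-y):=\sigma_N^{-1}\big(d^{\bar p}-|x-y|^p\big)^{1/\bar p}.$$
For $p\le1$, $\Gamma$ may be negative, which does no harm.

Put $h_0(x)=\inf_y[\beta(y)-\Gamma(x-y)]$. This is a finite Borel function with $h_0(x)\ge-\alpha(x)$, and
$$\operatorname{osc}h_0\le\Gamma(0)-\Gamma(1)\le d^{1-\bar p}/\sigma_N\le\kappa K^{-1/2}.$$
For $p\le1$, its Hölder constant is at most $1/\sigma_N$. For $p>1$, differentiating $\Gamma$ gives $|\sigma_Nh_0'|^q\le1/(K-1)$. Since $K$ is large, $h_0$ is $\eta$-flat and has oscillation at most $4/r_0$.

*Expanding.* For $p\le1$, set $h_t=h_0+t/\sigma_N$. For $p>1$, extend $h_0$ continuously by constants outside $[0,1]$ and set
$$h_t(y)=\max_{|v|\le1}\big[h_0(y+tv)+t(1-|v|^p)^{1/p}/\sigma_N\big].$$
For $y\in[0,1]$, the maximum is attained with $y+tv\in[0,1]$. The function is jointly Lipschitz, and its Lipschitz constant in $y$ is at most that of $h_0$. Concavity of $(1-|v|^p)^{1/p}$ gives
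$$h_{t+s}(y)\ge h_t(y+sv)+s(1-|v|^p)^{1/p}/\sigma_N.$$
Letting $s\to0$ and optimizing over $v$ yields $\sigma_N\partial_th_t\ge(1+|\sigma_Nh_t'|^q)^{1/q}$ almost everywhere.

For every $p$, $\sup h_t$ grows at rate $1/\sigma_N$ and $\inf h_t$ grows at least that fast. So $\operatorname{osc}h_t$ is nonincreasing, and $h_t$ stays $\eta$-flat. The definition of $h_0$ also gives $h_d(y)\le\beta(y)$.

Let $R=d/\sigma_n$. For $0\le\tau\le R$, let $z(\tau),\omega(\tau),S(\tau)$ be the quantities of B.1 for $h_{\sigma_n\tau}$. Then $z$ is Lipschitz, and differentiating $\Phi(z)=\int\Phi(h)$ gives
$$z'\ge S\ \text{ a.e.},\qquad z(0)\ge-\alpha,\qquad z(R)\le\beta.\tag{14}$$
By (13), $r<R$. We derive a contradiction in two cases.

*Case $R\ge r_0$.* We have $z(R)\le\beta\le r/2<R/2$ and $z'\ge\frac34$. Hence $z(0)<-r_0/4$. If $z$ never reaches $-z_0$, then $z'\ge1$ throughout by Lemma 3(b).

Otherwise, let $\omega_*$ be the oscillation when $z=-z_0$. While $z$ crosses $[-r_0/4,-z_0]$, we have $\omega\ge\omega_*$ and $|z|\omega\le1$. Lemma 3(b) gives $z'\ge1+c_1\omega_*^4$ there, and so $z'-1\ge z'c_1\omega_*^4/2$. This stretch contributes at least $(r_0/4-z_0)c_1\omega_*^4/2$ to $\int_0^R(z'-1)\,d\tau$.

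The time spent in $|z|<z_0$ is at most $3z_0$, and there $\omega\le\omega_*$. By Lemma 3(a), this stretch contributes at least $-3z_0C_1\omega_*^4$. At all other times $z'\ge1$.

By the choice of $r_0$, in either situation $z(R)-z(0)\ge R$. Then (14) gives $r\ge R$, a contradiction.

*Case $R<r_0$.* Now
$$d^{\bar p}=(\sigma_nR)^{\bar p}\le2r_0^2N^{1-\bar p/2}\le2r_0^2\sqrt N.$$
Since $K$ is large, $N^{1-\bar p/2}\ge T_0$. This follows from $d^p>K$ when $p>1$, and from $N\ge K$ when $p\le1$. Lemma 3(c) and (14) give $r\ge R(1-C_1N^{-7/4})$. Therefore
$$(\sigma_nr)^{\bar p}\ge d^{\bar p}\big(1-2C_1N^{-7/4}\big)\ge d^{\bar p}-4C_1r_0^2N^{-5/4}=\Delta(\mathcal A,\mathcal B)-K_n.$$
This contradicts (13). Lemma 1 follows with $C=\sup_nK_n$. ∎

## C Proof of Theorem 3

Let $\xi_-(E)\le0\le\xi_+(E)$ solve $e^\xi-1-\xi=E$, so that $L=\xi_+-\xi_-$. We have $L(E)\sim\sqrt{8E}$ at $0$ and $L(E)\sim E$ at infinity. Since $p>2$, the minimum defining $\gamma=\gamma_p$ is attained and positive. Substituting $\lambda=\gamma M^p$ shows that
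$$H(M):=\int_0^ML\big(\gamma(M^p-v^p)\big)\,dv-\gamma M^p\ge0$$
for all $M>0$, with equality at some $M_*>0$.

*One pixel.* For a density $\rho$ on $[0,1]$, let $u(x)=\int_0^x(\rho-1)$ and $M=\max|u|$. Monotone transport shows that the Wasserstein distance $W$ of order $p$ from $\rho$ to the uniform density satisfies $W^p=\int|u|^p(1+u')=\int|u|^p$.

Apply the inequality
$$\rho\log\rho-\rho+1\ge\xi u'-(e^\xi-1-\xi)$$
with $\xi=\xi_\pm(\gamma(M^p-|u|^p))$, taking the sign of $u'$. The function $u$ travels from $0$ to $\pm M$ and back, so
$$\int\rho\log\rho\ge H(M)+\gamma W^p\ge\gamma W^p.\tag{15}$$

To attain equality, take $M=M_*$. Let $u$ rise from $0$ to $M_*$ with $u'=e^{\xi_+}-1$, and return with $u'=e^{\xi_-}-1$. This takes time $\int_0^{M_*}L'(\gamma(M_*^p-v^p))\,dv$, which equals 1 because $H'(M_*)=0$. So $\rho_*=1+u'$ is a density with equality in (15). Call its distance from the uniform density $W_*>0$.

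*Upper bound.* A transport–entropy inequality passes to product measures with the summed cost and the same constant (Marton, 1996; Talagrand, 1996). So (15) holds on $[0,1]^n$ with cost $\|x-y\|_p^p$. Apply it to the uniform densities on $\{\mathcal C\ne c\}$ and $\mathcal S_c$. The triangle inequality gives
$$\gamma^{1/p}\epsilon\le(\log2)^{1/p}+\big(-\log\operatorname{vol}\mathcal S_c\big)^{1/p},$$
which proves the first claim.

*Lower bound.* Fix $0<\delta<W_*/3$ and let $n=\lceil(\epsilon/(W_*-3\delta))^p\rceil$. For large $\epsilon$, the law of large numbers provides a set $\mathcal A$ of volume $\frac12$ whose points have empirical pixel distribution within Wasserstein distance $\delta$ of uniform. Let $\mathcal B$ consist of the points whose empirical distribution is within $\delta$ of $\rho_*$.

The $\ell_p$ distance between these sets is at least $n^{1/p}(W_*-2\delta)>\epsilon$. Sanov's theorem gives $\operatorname{vol}\mathcal B\ge\exp(-n(\gamma W_*^p+o(1)))$. Give the label $c$ to the complement of $\mathcal A$, so that $\mathcal B\subset\mathcal S_c$. Letting $\epsilon\to\infty$ and then $\delta\to0$ completes the proof. ∎
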